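# Convex Bilevel Optimization at Nesterov's Rate: A Randomized Adaptive Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth bilevel problems with a strongly convex inner objective and a convex hyper-objective on a compact convex set. Under the standard assumptions, which include a Lipschitz outer gradient and a Lipschitz inner Hessian, the best published complexity is of order $\varepsilon^{-1/2}\log(1/\varepsilon)$. We remove the logarithm. Our randomized method has expected error $\mathcal O(1/N^2)$ after $N$ gradient evaluations and Hessian-vector products, with all inner work counted. In high dimension this rate is optimal even for single-level problems. A variant attains it without knowing any Lipschitz constant or the strong convexity modulus. The main idea is to use convexity to interpolate hypergradients along segments that anticipate the iterates, so that the inner solver only has to compute differences between nearby points.

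## 1 Introduction

We consider the problem

$$\min_{x\in\mathcal X}\;F(x):=f(x;y^*(x))\qquad\text{such that}\qquad y^*(x)=\arg\min_{y\in\mathbb R^p}g(x;y),\tag{BiOpt}$$

where $\mathcal X\subset\mathbb R^d$ is compact and convex, $g(x;\cdot)$ is strongly convex, and the hyper-objective $F$ is convex on $\mathcal X$.

With exact gradients of $F$, Nesterov's method would reach accuracy $\varepsilon$ in $\mathcal O(\varepsilon^{-1/2})$ steps. Each gradient, however, requires the solution of an inner problem and a linear system. Known accelerated methods solve both with increasing precision, and their step-sizes depend on constants that are rarely available. This leads to the question:

*Can (BiOpt) be solved at the single-level accelerated rate, counting all inner work, and without knowing its constants?*

We show that it can, by a randomized algorithm.

**Related work on bilevel optimization.** The accelerated method of Ghadimi & Wang (2018) has complexity $\mathcal O(\varepsilon^{-1/2}\log(1/\varepsilon))$. Ji & Liang (2023) improved its dependence on the inner condition number $\kappa$. The best upper bounds recorded by Chen et al. (2026) are theirs: $\tilde{\mathcal O}(\kappa^2\varepsilon^{-1/2})$ in general, and $\tilde{\mathcal O}(\kappa^{3/2}\varepsilon^{-1/2})$ for quadratic $g$, where the tildes hide logarithms. Chen et al. also prove an $\Omega(\kappa^{3/2}\varepsilon^{-1/2})$ lower bound for deterministic methods with an unconstrained outer variable. Warm starts remove the inner-loop logarithm from non-accelerated methods (Arbel & Mairal, 2022).

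Our starting point is *Adaptive Bilevel Optimization* (Anonymous), which gives a mirror descent method that needs no Lipschitz constants. After $T$ outer steps, that method has error $\mathcal O(1/T)$ and has taken order $T^{5/4}$ inner steps. It uses the strong convexity modulus and exact inverse Hessians. The paper asks for an accelerated adaptive method in the convex case. Later tuning-free methods (Yang et al., 2025; Shi et al., 2026) address stationary points of non-convex problems.

**Contributions.** Our results hold under Assumptions 1 and 2 below, in the Euclidean geometry.

- We give a randomized method with expected error $\mathcal O(1/N^2)$ after $N$ oracle calls. To our knowledge, it is the first to attain this rate under these assumptions. It determines the dimension-free randomized complexity of (BiOpt), for fixed problem constants, as $\Theta(\varepsilon^{-1/2})$.
- The leading term has no logarithm of $\kappa$ either. It is $\mathcal O(\kappa^2\varepsilon^{-1/2})$ in general and $\mathcal O(\kappa^{3/2}\varepsilon^{-1/2})$ for quadratic $g$.
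- A version that knows none of the problem constants has the same rate. Its leading coefficient is larger by a factor polylogarithmic in those constants and independent of $\varepsilon$.

## 2 Problem setup and preliminaries

Let $D$ be the diameter of $\mathcal X$, let $\Pi$ be the Euclidean projection onto it, and let $x^*$ minimize $F$, with $F^*=F(x^*)$. After passing to its affine hull, we may assume that $\mathcal X$ has interior points. The letter $C$ denotes absolute constants that may change from line to line.

Put $H=\nabla^2_{yy}g$ and $M=\nabla^2_{xy}g\,H^{-1}$, and define

$$\tilde\nabla f(x,y)=\nabla_xf(x,y)-M(x,y)\nabla_yf(x,y).\tag{HyperGrad}$$

Implicit differentiation gives $\nabla F(x)=\tilde\nabla f(x,y^*(x))$.

**The oracle model.** One call at $(x,y)\in\mathcal X\times\mathbb R^p$ returns the values and gradients of $f$ and $g$, and the products of $H$ and $\nabla^2_{xy}g$ with one chosen vector. Answers are exact, and randomness is internal to the algorithm. There is no oracle for $H^{-1}$. Projections and vector operations are not counted. Initial points $x_0\in\mathcal X$ and $y_0\in\mathbb R^p$ are given.

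## 3 The Accelerated Approximation Method

The usual accelerated method runs an inner solver at each outer point, solves the linear system in (HyperGrad) approximately, and passes the result to Nesterov's scheme.

**Convergence guarantees of the approximation method.** Its analysis uses the following conditions of Ghadimi & Wang (2018), written with joint Lipschitz constants on $\mathcal X\times\mathbb R^p$.

**Assumption 1.** The gradient $\nabla f$ is $L_1$-Lipschitz, $\|\nabla_yf\|\le L_0$, and $F$ is convex on $\mathcal X$.

**Assumption 2.** The function $g$ is twice continuously differentiable, $\mu I\preceq H\preceq L_1I$ with $\mu>0$, and $\|\nabla^2_{xy}g\|\le L_1$. Both $H$ and $\nabla^2_{xy}g$ are $L_2$-Lipschitz.

We write

$$\kappa=\frac{L_1}{\mu},\qquad L=10\kappa^2\Big(L_1+\frac{L_0L_2}{\mu}\Big),\qquad \omega=\frac{\kappa L_2}{\mu}.$$

Any larger number may serve as $L$. The approximation method takes $\mathcal O(\sqrt{LD^2/\varepsilon})$ outer steps, each with a number of inner steps logarithmic in $1/\varepsilon$.

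**Limitation of the approximation method.** The following scaling argument is only motivation. Take $L=D=1$ and $T$ outer steps. On the classical hard instances, the iterates move about $1/T$ per step, while their gradients have norm about $T^{-3/2}$. A constant number of warm-started inner steps leaves an error proportional to the movement. That error is far larger than the gradient being estimated.

For $y^*$, interpolation solves this problem because its Jacobian is Lipschitz. The solution $H^{-1}\nabla_yf$ of the linear system is only Lipschitz, so interpolation gains nothing there. We will interpolate $\nabla F$ instead, using its monotonicity.

## 4 Acceleration with Interpolated Hypergradients

**Truncated hypergradients.** A *cycle* consists of $\lceil4\sqrt\kappa\rceil$ steps of Nesterov's method on $g(x;\cdot)$. Let $\mathsf T_q$ be the Chebyshev polynomial of degree $q=\lceil2\sqrt\kappa\rceil$, and set

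$$r(\xi)=\frac{\mathsf T_q(1+(\mu-\xi)/L_1)}{\mathsf T_q(1+1/\kappa)},\qquad G_k(x,y)=\nabla_xf-M\big(I-r(H)^k\big)\nabla_yf .$$

Since $r(0)=1$, the matrix $H^{-1}(I-r(H)^k)$ is a polynomial in $H$. Evaluating $G_k$ therefore takes $\mathcal O(k\sqrt\kappa)$ calls, the same order as $k$ cycles.

**Lemma 1.** *Under Assumptions 1 and 2:*

1. *The map $y^*$ is $\kappa$-Lipschitz. On a segment $[a,b]\subset\mathcal X$, it is within $\kappa\omega\|a-b\|^2$ of its affine interpolant.*
2. *A cycle reduces the distance to $y^*(x)$ by a factor of at least two.*
3. *The gradient $\nabla F$ is $L$-Lipschitz, and $G_k(x,\cdot)$ is $(L/\kappa)$-Lipschitz for $k\ge1$. The remainder $R_k(x)=\nabla F(x)-G_k(x,y^*(x))$ is $2^{-k}L$-Lipschitz and has norm at most $2^{-k}\kappa L_0$.*

By the last property, differences of $\nabla F$ between nearby points are cheap once good inner starting points are known. We divide $f$ by $L$ and use Lemma 1 with $L=1$ in the algorithm and its analysis.

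**The outer step.** The method runs in stages. Let $h_1$ be a sufficiently large absolute power of two, fixed in Appendix D, and put

$$h_{j+1}=h_j^{10},\qquad m_j=h_j^8,\qquad k_j=3\log_2m_j .$$

A stage has a parameter $T\ge m_1^2$, also a power of two. Let $\alpha=1/T$, and let $J$ be the largest index with $m_J^2\le T$. Starting from $z_0=\zeta^1_0=\dots=\zeta^J_0=x_0$, and given an estimate $\hat g_t$ of $\nabla F(u_t)$, we iterate

$$\begin{aligned}
u_t&=(1-\alpha)x_t+\alpha z_t,\qquad x_{t+1}=\Pi(u_t-\hat g_t/2),\qquad d_t=u_t-x_{t+1},\\
z_{t+1}&=\Pi\Big(z_t-\frac{d_t}{\alpha}-\sum_{j=1}^J\frac{2^{-j}}{m_j}(z_t-\zeta^j_t)\Big),\qquad
\zeta^j_{t+1}=\zeta^j_t+\frac{z_t-\zeta^j_t}{m_j}.
\end{aligned}\tag{1}$$

This is an accelerated projected gradient step, with $z_t$ weakly coupled to its moving averages. The coupling keeps the trajectory close to a line over windows of every length $m_j$.

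**The estimators.** We use procedures $\mathsf E_1,\dots,\mathsf E_{J+1}$. A call $\mathsf E_j(w,s)$ takes a point $w\in\mathcal X$ and an integer label $s$, and returns estimates of $y^*(w)$ and $\nabla F(w)$. The label indicates that $w$ is expected to be near $x_s$, which may lie in the future.

The *direct procedure* runs $k=3\log_2T$ cycles from $y_0$ and returns the resulting $\hat y$ together with $G_k(w,\hat y)$. The procedure $\mathsf E_{J+1}$ is always direct. For $j\le J$, the procedure $\mathsf E_j$ is direct before step $2m_j$, and afterwards uses a table.

Fix $j\le J$ and abbreviate $h=h_j$, $m=h^8$, $n=h^7$, $k=k_j$ and $\zeta=\zeta^j$. Table $i\ge0$ has origin $o=im$. It is built at the start of step $o+2m$ and stays in service for $m$ steps. Its construction has four parts.

1. **Line.** Set $v=\alpha(\zeta_o-x_o)$, $\lambda(s)=x_o+(s-o)v$ and $c=\lambda(o+8m)$. Store the inner estimates $y^-$ and $y^+$ from $\mathsf E_{j+1}(x_o,o)$ and $\mathsf E_{j+1}(c,o+8m)$.

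2. **Base point.** Draw $\tau$ uniformly from $\{o+1,\dots,o+m\}$. Set $a=x_\tau$, and obtain a gradient estimate $\hat g_a$ from $\mathsf E_{j+1}(a,\tau)$.

3. **Endpoint.** Take $n$ accelerated steps from $c$ on the Bregman divergence
$$\psi(w)=F(w)-F(a)-\langle\nabla F(a),w-a\rangle .$$
Explicitly, set $p_0=b_0=c$ and, for $l=1,\dots,n$,
$$q_l=\tfrac{l-1}{l+1}b_{l-1}+\tfrac2{l+1}p_{l-1},\qquad p_l=\Pi\big(p_{l-1}-\tfrac l2(\hat g(q_l)-\hat g_a)\big),\qquad b_l=\tfrac{l-1}{l+1}b_{l-1}+\tfrac2{l+1}p_l .$$
Here $\hat g(q_l)$ comes from $\mathsf E_{j+1}(q_l,o+8m)$. Put $b=b_n$.

4. **Knots.** Let $\gamma$ be affine with $\gamma(\tau)=a$ and $\gamma(o+8m)=b$. At the knots $s=o+m,\,o+m+h,\dots,\,o+4m$, store the gradient estimate $\hat g_{[s]}$ from $\mathsf E_{j+1}(\gamma(s),s)$.

The table accepts labels $s\in[o+m,o+4m]$. To answer $\mathsf E_j(w,s)$, form

$$y^0=y^-+\frac{s-o}{8m}(y^+-y^-).$$

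Run $k$ cycles from $y^0$ at $w$, and separately at $\gamma(s)$, obtaining $\hat y$ and $\hat y'$. With $s^-$ the last knot not exceeding $s$, return $\hat y$ and

$$\hat g_{[s^-]}+G_k(w,\hat y)-G_k(\gamma(s),\hat y').\tag{2}$$

A table in service at step $t$ accepts every label within $m$ of $t$. Construction uses labels within $6m_j\le m_{j+1}$ of the current step, so all calls are valid. All query points are convex combinations of points of $\mathcal X$, since $8m\alpha\le1$.

**Algorithm 1: One stage**

> **Input:** $x_0$, $y_0$, $T$ and the constants $L,L_1,\mu$.
>
> **For** $t=0,\dots,16T-1$:
> 1. Build the tables that are due, in the order $j=J,\dots,1$.
> 2. Draw $\iota_t$, equal to $j$ with probability $20^{-j}$ for $1\le j\le J$, and equal to $0$ otherwise.
> 3. Write $g^j$ for the gradient estimate of $\mathsf E_j(u_t,t+1)$. If $\iota_t=0$, set $\hat g_t=g^1$. If $\iota_t=j$, set $\hat g_t=g^1+20^j(g^{j+1}-g^j)$. Compute only the terms needed.
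> 4. Apply (1).
>
> **Output:** $\bar x=\frac1{16T}\sum_{t<16T}x_t$.

The full method runs stages with $T=m_1^2,2m_1^2,4m_1^2,\dots$, each starting from the preceding output. A stage that would exceed $C\sqrt\kappa\,T$ calls is abandoned and returns its input. When the budget is exhausted, the method returns the last available output, or $x_0$ if there is none.

## 5 Results

Two further quantities enter only the lower-order term:

$$\beta=D+\frac{\max_{x\in\mathcal X}\|y_0-y^*(x)\|}{\kappa}+\frac{\kappa L_0}{L},\qquad \Omega_F=\max_{\mathcal X}F-F^*.$$

**Theorem 1.** *Under Assumptions 1 and 2, for every budget $N\ge1$, the method makes at most $N$ oracle calls and returns $\hat x\in\mathcal X$ with*

$$\mathbb E F(\hat x)-F^*\le\frac{C\kappa LD^2}{N^2}+\frac{C\kappa^{3/2}\big(\Omega_F+L\omega^2D^4+L\beta^2\big)}{N^3}.$$

Thus expected accuracy $\varepsilon$ costs

$$\mathcal O\Big(\kappa^{3/2}D\sqrt{\frac{L_1+L_0L_2/\mu}{\varepsilon}}\Big)+\mathcal O(\varepsilon^{-1/3})$$

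calls, where the second coefficient depends on the problem constants. With $L_0,L_1,L_2,D$ fixed, the first term is $\mathcal O(\kappa^2\varepsilon^{-1/2})$. For quadratic $g$ we have $L_2=0$, and it becomes $\mathcal O(\kappa^{3/2}\varepsilon^{-1/2})$.

The dependence on $\varepsilon$ is optimal. Taking $f$ independent of $y$ gives ordinary smooth convex minimization. On a ball of sufficiently high dimension, every randomized first-order method then needs $\Omega(\sqrt{L_1D^2/\varepsilon})$ calls for small $\varepsilon$ (Woodworth & Srebro, 2016).

The proof of Theorem 1 has three steps. For the analysis only, continue (1) with exact gradients until step $17T$, and keep drawing base points. Put $e_t=\hat g_t-\nabla F(u_t)$ and

$$W=\alpha^2D^2+\sum_{t<17T}\Big(\|d_t\|^2+\|e_t\|^2+\sum_{j=1}^J\frac{2^{-j}\alpha^2}{m_j}\|z_t-\zeta_t^j\|^2\Big).$$

First, $W$ is controlled by the initial error and the noise.

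**Proposition 1.** *For every sequence of gradient estimates,*

$$\alpha\sum_{t<17T}(F(x_t)-F^*)+\frac W4\le F(x_0)-F^*+3\alpha^2D^2+\frac94\sum_t\|e_t\|^2-\alpha\sum_t\langle e_t,z_t-x^*\rangle .$$

Second, $W$ controls the deviation from each line, and the curvature of $F$ between base points. For table $i$ of level $j$, write $v_i,\lambda_i,\tau_i,a_i,\psi_i$ for its data, and define

$$\Delta_i=\max_{o\le s\le o+9m}\|x_s-\lambda_i(s)\|,\qquad B_i=\psi_i(a_{i+8}).$$

**Lemma 2.** *Summing over the tables built at level $j$,*

$$\sum_i\Delta_i^2\le C2^jm_j^2\,W,\qquad \mathbb E\sum_iB_i\le C2^j\sqrt{m_j}\;\mathbb EW .$$

The future point $a_{i+8}$ shows that a segment of small curvature exists near the predicted line. The endpoint search finds a comparable segment in $m^{7/8}$ steps, and along it $\nabla F$ changes little between knots. This gives the third step: the noise is a small fraction of $W$.

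**Proposition 2.** *For a sufficiently large absolute $h_1$, Algorithm 1 satisfies*

$$\mathbb E\sum_t\|e_t\|^2\le\frac19\big(\mathbb EW+\omega^2D^4T^{-3}+\beta^2T^{-4}\big).$$

*The mean of $e_t$, conditional on everything before the draw of $\iota_t$, has norm at most $\beta T^{-3}$.*

Finally, the constants need not be known.

**Theorem 2.** *There is a randomized algorithm, given only $N$, $x_0$, $y_0$ and the projection $\Pi$, with the following property. Under Assumptions 1 and 2, it makes at most $N$ oracle calls and returns $\hat x\in\mathcal X$ with*

$$\mathbb EF(\hat x)-F^*\le\frac{C\,\Gamma^2\kappa LD^2}{N^2}+\frac{A}{N^3},\qquad \Gamma=\prod_{c\in\{L,L_1,\mu\}}(1+|\log c|)^2 .$$

*Here $A$ depends only on $L_0,L_1,L_2,\mu,D,\beta$ and $\Omega_F$.*

## 6 Conclusion

For convex hyper-objectives, a smooth strongly convex inner problem costs only a constant factor in the accelerated rate, even when its constants are unknown. This answers the question of (Anonymous) in the Euclidean setting. The result is a complexity bound: the absolute constant in its lower-order term is very large, and we make no claim of practical speed. We do not know whether a deterministic method can attain the same rate under these assumptions, or whether the construction extends to general mirror maps.

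## References

Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. *ICML*, 2018.

Anonymous. Adaptive bilevel optimization. Manuscript under double-blind review.

M. Arbel and J. Mairal. Amortized implicit differentiation for stochastic bilevel optimization. *ICLR*, 2022.

A. Beatson and R. P. Adams. Efficient optimization of loops and limits with randomized telescoping sums. *ICML*, 2019.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2009.

J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

L. Chen, K. Ji, and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.

T. Chen, Y. Sun, and W. Yin. A single-timescale stochastic bilevel optimization method. Preprint, 2021.

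O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 2014.

S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

A. Hauswirth, S. Bolognani, G. Hug, and F. Dörfler. Timescale separation in autonomous optimization. *IEEE Transactions on Automatic Control*, 2021.

Y. Hu, X. Chen, and N. He. On the bias-variance-cost tradeoff of stochastic optimization. *NeurIPS*, 2021.

K. Ji and Y. Liang. Lower bounds and accelerated algorithms for bilevel optimization. *Journal of Machine Learning Research*, 2023.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

P. Khanduri, S. Zeng, M. Hong, H.-T. Wai, Z. Wang, and Z. Yang. A near-optimal algorithm for stochastic bilevel optimization via double-momentum. *NeurIPS*, 2021.

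G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 2012.

Y. Nesterov. A method for solving the convex programming problem with convergence rate $\mathcal O(1/k^2)$. *Doklady Akademii Nauk SSSR*, 1983.

A. Paing and A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.

X. Shi, Y. Du, R. Xiao, M.-C. Yue, and R. Jiang. An adaptive algorithm for nonconvex bilevel optimization under the uniform Polyak–Łojasiewicz condition. arXiv:2512.24291, 2026.

P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

G. Van Dessel and F. Glineur. Optimal inexactness schedules for tunable oracle based methods. arXiv:2309.07787, 2023.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

Y. Yang, H. Ban, M. Huang, S. Ma, and K. Ji. Tuning-free bilevel optimization: New algorithms and convergence analysis. *ICLR*, 2025.

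M. R. Zhang, J. Lucas, G. Hinton, and J. Ba. Lookahead optimizer: $k$ steps forward, 1 step back. *NeurIPS*, 2019.

## A Additional related work

Devolder et al. (2014) analyze error accumulation in accelerated methods. Hauswirth et al. (2021) exhibit instability when an accelerated flow is coupled to a lagging system. Van Dessel & Glineur (2023) and Paing & Jacot (2026) study gradient oracles whose accuracy has a price.

Several components of our method are established techniques.

- The accelerated updates follow Beck & Teboulle (2009) and Tseng (2008), and the treatment of unbiased noise follows Lan (2012).
- The correction in Algorithm 1 is randomized multilevel debiasing (Blanchet & Glynn, 2015; Beatson & Adams, 2019; Hu et al., 2021).
- Formula (2) is a control variate in the manner of Johnson & Zhang (2013) and Allen-Zhu (2018).
- Lipschitz continuity of truncated hypergradients is used by Khanduri et al. (2021), and linear prediction of $y^*$ by Chen et al. (2021).
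- Coupling an iterate to a slower copy resembles the method of Zhang et al. (2019).

The new component is the moving reference point in (2). Its gradient is inferred from convexity, and the segment carrying it is constructed before the iterates arrive. Lemma 2 and Lemma D.1 show that this can be done at all scales with bounded cost per step.

## B Analysis of the inner loop

*Proof of Lemma 1.* We have $\|M\|\le\kappa$. The Lipschitz constant of $M$ is at most $L_2/\mu+L_1L_2/\mu^2\le2\kappa L_2/\mu$.

The Jacobian of $y^*$ is $-M(x,y^*(x))^\top$. Hence $y^*$ is $\kappa$-Lipschitz, the map $x\mapsto(x,y^*(x))$ is $2\kappa$-Lipschitz, and the Jacobian is $4\kappa\omega$-Lipschitz. This proves part 1.

After $l$ steps from $y$, Nesterov's method has function error at most $2L_1\|y-y^*\|^2/l^2$ (Nesterov, 1983; Beck & Teboulle, 2009). By strong convexity, its squared distance is at most $4\kappa\|y-y^*\|^2/l^2$. This proves part 2.

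For part 3, convexity of $\mathsf T_q$ on $[1,\infty)$ gives $\mathsf T_q(1+1/\kappa)\ge1+q^2/\kappa\ge5$. Thus $\|r(H)\|\le1/5$. For symmetric $X,Y$ of norm at most one, the three-term recurrence gives

$$\mathsf T_q(X)-\mathsf T_q(Y)=\mathsf U_{q-1}(X)(X-Y)+2\sum_{l=1}^{q-1}\mathsf U_{q-1-l}(X)(X-Y)\mathsf T_l(Y),$$

where $\mathsf U_l$ is the Chebyshev polynomial of the second kind. Since $\|\mathsf U_l(X)\|\le l+1$, the norm of this difference is at most $q^2\|X-Y\|$. As $q\le3\sqrt\kappa$, we obtain $\|r(H)-r(H')\|\le2\|H-H'\|/\mu$.

Put $\Lambda=L_1+L_0L_2/\mu$. The product rule shows that $\tilde\nabla f$ is $2\kappa\Lambda$-Lipschitz. The difference $\tilde\nabla f-G_k=-Mr(H)^k\nabla_yf$ has norm at most $5^{-k}\kappa L_0$, and Lipschitz constant at most

$$5^{-k}\kappa\big(L_1+(2+10k)L_0L_2/\mu\big)\le5\cdot2^{-k}\kappa\Lambda .$$

In particular, $G_k$ is $5\kappa\Lambda$-Lipschitz. Composing with $x\mapsto(x,y^*(x))$ and using $L\ge10\kappa^2\Lambda$ finishes the proof. ∎

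## C Analysis of the outer loop

*Proof of Proposition 1.* Projection gives $2d_t-\hat g_t\in N_{\mathcal X}(x_{t+1})$, where $N_{\mathcal X}$ is the normal cone. Together with smoothness and convexity, this implies, for every $w\in\mathcal X$,

$$F(x_{t+1})\le F(w)+\langle2d_t-e_t,x_{t+1}-w\rangle+\tfrac12\|d_t\|^2 .$$

Choose $w=(1-\alpha)x_t+\alpha x^*$, so that $x_{t+1}-w=\alpha(z_t-x^*)-d_t$. Using $\langle e_t,d_t\rangle\le2\|e_t\|^2+\|d_t\|^2/8$, we get

$$F(x_{t+1})-F^*\le(1-\alpha)(F(x_t)-F^*)+\alpha\langle2d_t-e_t,z_t-x^*\rangle-\tfrac{11}8\|d_t\|^2+2\|e_t\|^2.\tag{C.1}$$

Let $\theta_j=2^{-j}/m_j$ and $\theta=\sum_j\theta_j\le1/9$. Before projection, $z_{t+1}$ is the convex combination

$$(1-\theta)\Big(z_t-\frac{d_t}{(1-\theta)\alpha}\Big)+\sum_j\theta_j\zeta_t^j .$$

Consequently,

$$\|z_{t+1}-x^*\|^2\le(1-\theta)\|z_t-x^*\|^2+\sum_j\theta_j\|\zeta_t^j-x^*\|^2-\frac2\alpha\langle d_t,z_t-x^*\rangle+\frac{9\|d_t\|^2}{8\alpha^2}.\tag{C.2}$$

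The update of $\zeta^j$ gives

$$2^{-j}\|\zeta^j_{t+1}-x^*\|^2\le(2^{-j}-\theta_j)\|\zeta_t^j-x^*\|^2+\theta_j\|z_t-x^*\|^2-\frac{\theta_j}2\|z_t-\zeta_t^j\|^2.\tag{C.3}$$

Define

$$\Phi_t=F(x_t)-F^*+\alpha^2\Big(\|z_t-x^*\|^2+\sum_j2^{-j}\|\zeta_t^j-x^*\|^2\Big).$$

Add (C.1) to $\alpha^2$ times (C.2) and $\alpha^2$ times each inequality (C.3). The result is

$$\Phi_{t+1}\le\Phi_t-\alpha(F(x_t)-F^*)-\tfrac14\|d_t\|^2-\frac{\alpha^2}2\sum_j\theta_j\|z_t-\zeta_t^j\|^2+2\|e_t\|^2-\alpha\langle e_t,z_t-x^*\rangle .$$

Sum over $t$, using $\Phi_{17T}\ge0$ and $\Phi_0\le F(x_0)-F^*+2\alpha^2D^2$. Adding $\frac14(\alpha^2D^2+\sum_t\|e_t\|^2)$ to both sides gives the claim. ∎

*Proof of Lemma 2.* Fix $j$, and let $0,\dots,I$ index its tables. All times used below are at most $17T$, because $m\le\sqrt T$.

**Deviation.** Put

$$X_i=\sum_{o\le t<o+9m}\big(\alpha\|z_t-\zeta_t\|+\|d_t\|\big),\qquad Y_i=X_i+m^2\alpha^2D .$$

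For $o\le t\le o+9m$, the updates give

$$\alpha\|\zeta_t-\zeta_o\|\le X_i/m,\qquad\|x_t-x_o\|\le9m\alpha D+X_i .$$

Moreover,

$$x_{t+1}-x_t-v_i=\alpha(z_t-\zeta_t)+\alpha(\zeta_t-\zeta_o)-\alpha(x_t-x_o)-d_t .$$

Summing this identity, and also applying the two preceding bounds to $v_{i+8}-v_i$, yields

$$\Delta_i+m\|v_{i+8}-v_i\|\le CY_i.\tag{C.4}$$

Each time lies in at most nine windows, and there are at most $16T/m$ tables. By Cauchy–Schwarz,

$$\sum_iY_i^2\le Cm\sum_t\big(\alpha^2\|z_t-\zeta_t\|^2+\|d_t\|^2\big)+Cm^3\alpha^3D^2\le C2^jm^2W.\tag{C.5}$$

This proves the first assertion.

**Curvature.** The vector $\nu_{t+1}=\nabla F(x_{t+1})+2d_t-\hat g_t$ belongs to $\nabla F(x_{t+1})+N_{\mathcal X}(x_{t+1})$, and

$$\|\nu_{t+1}\|\le3\|d_t\|+\|e_t\| .$$

Put $S_i=\nu_{\tau_i}$. The uniform index $\tau_i$ is drawn after $\nu_{o+1},\dots,\nu_{o+m}$ have been determined. Therefore

$$\mathbb E\sum_{i=0}^{I+8}\|S_i\|^2\le\frac Cm\,\mathbb EW.\tag{C.6}$$

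Convexity and monotonicity of the normal cone give

$$0\le B_i\le\langle S_{i+8}-S_i,a_{i+8}-a_i\rangle .$$

Set $l_i=\tau_{i+8}-\tau_i\in[7m,9m]$. Since $\|a_{i+8}-a_i-l_iv_i\|\le2\Delta_i$,

$$\frac{B_i}{9m}\le\frac{B_i}{l_i}\le\langle S_{i+8}-S_i,v_i\rangle+\big(\|S_i\|+\|S_{i+8}\|\big)\frac{\Delta_i}m .$$

Sum over $i$. Summation by parts turns the inner products into terms $\langle S_{i+8},v_i-v_{i+8}\rangle$ and sixteen boundary terms. Each boundary term is at most $\alpha D\max_i\|S_i\|$ in absolute value. By (C.4) and (C.5),

$$\sum_iB_i\le C\Big(\sum_{i=0}^{I+8}\|S_i\|^2\Big)^{1/2}\Big[\Big(\sum_iY_i^2\Big)^{1/2}+m\alpha D\Big]\le C2^{j/2}m\Big(W\sum_{i=0}^{I+8}\|S_i\|^2\Big)^{1/2}.$$

Take expectations, and apply Cauchy–Schwarz and (C.6). ∎

## D Analysis of the estimators

The *error* of an answer $(\hat y,\hat g)$ at $w$ is

$$\max\{\|\hat g-\nabla F(w)\|,\ \|\hat y-y^*(w)\|/\kappa\}.$$

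By Lemma 1, the direct procedure has error at most $\epsilon_*=\beta T^{-3}$.

We also use cocoercivity:

$$\|\nabla F(w)-\nabla F(w')\|^2\le\langle\nabla F(w)-\nabla F(w'),w-w'\rangle\qquad(w,w'\in\mathcal X).\tag{D.1}$$

For interior points and twice differentiable $F$, this holds because the average Hessian on $[w,w']$ lies between $0$ and $I$. Mollification and continuity give the general case.

The next lemma holds for every realization. Its bounds may therefore involve future iterates.

**Lemma D.1.** *Fix a table of level $j$, with quantities $\Delta=\Delta_i$ and $B=B_i$. Suppose that, when it is built, $\mathsf E_{j+1}(w,s)$ has error at most $\eta+\rho\|w-x_s\|$ for all $w\in\mathcal X$ and $o\le s\le o+8m$, where $\rho\le1/(16n^2)$. Put*

$$Q=B+\Delta^2/n^2+n^2\eta^2 .$$

*Then there are numbers $\epsilon(s)\ge0$, one for each accepted label, such that $\mathsf E_j(w,s)$ has error at most $\epsilon(s)+2m^{-3}\|w-x_s\|$ for all $w\in\mathcal X$, and*

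$$\sum_s\epsilon(s)^2\le Ch^{-6}Q+C\omega^2\alpha^4D^4/m .$$

*Proof.* **The endpoint.** We have $\tau_i<o+8m<\tau_{i+8}$. Let $w^\circ$ be the convex combination of $a_i$ and $a_{i+8}$ whose weights, applied to their times, give $o+8m$. Then $\|w^\circ-c\|\le\Delta$. Since $\psi\ge0$ is convex and $\psi(a_i)=0$, we also have $\psi(w^\circ)\le B$.

Let $R=\max_{0\le l\le n}\|p_l-w^\circ\|$. Every $q_l$ and $b_l$ lies within $R$ of $w^\circ$, and hence within $R+2\Delta$ of $x_{o+8m}$. The gradients of $\psi$ used in the search thus have error at most

$$\xi=2\eta+\rho(R+2\Delta).$$

Put $A_l=l(l+1)/4$. Smoothness and convexity give

$$A_l\psi(b_l)\le A_{l-1}\psi(b_{l-1})+\frac l2\big(\psi(w^\circ)+\langle\nabla\psi(q_l),p_l-w^\circ\rangle\big)+\frac12\|p_l-p_{l-1}\|^2 .$$

The projection defining $p_l$ gives

$$\frac l2\langle\hat g(q_l)-\hat g_a,p_l-w^\circ\rangle\le\frac12\big(\|p_{l-1}-w^\circ\|^2-\|p_l-w^\circ\|^2-\|p_l-p_{l-1}\|^2\big).$$

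Combining and telescoping, we obtain for every $l\le n$

$$A_l\psi(b_l)+\tfrac12\|p_l-w^\circ\|^2\le A_nB+\tfrac12\Delta^2+A_nR\xi .$$

Here $A_n\le n^2/2$ and $A_n\rho\le1/32$. Maximizing over $l$ and applying Young's inequality bounds $R$. Taking $l=n$ then bounds $\psi(b)$. The result is

$$R\le Cn\sqrt Q,\qquad\psi(b)\le CQ.\tag{D.2}$$

Since $\gamma$ and $\lambda$ are affine, it follows that

$$\|\gamma(s)-x_s\|\le R+2\Delta\le Cn\sqrt Q\qquad(o+m\le s\le o+4m).\tag{D.3}$$

Each stored knot gradient therefore has error at most $\eta+C\rho n\sqrt Q\le C\sqrt Q/n$.

**Variation between knots.** Let $\phi(t)=\psi(a+t(b-a))$ on $[0,1]$. This function is convex and nonnegative, with $\phi'(0)=0$. Thus $\phi'(1/2)\le2\psi(b)$.

The accepted labels correspond to parameters in $[0,1/2]$. Consecutive knots correspond to parameters $t_l<t_{l+1}$ with $t_{l+1}-t_l\le h/(7m)$. For $s$ between these knots, (D.1) and monotonicity of $\phi'$ give

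$$\chi(s)^2:=\|\nabla F(\gamma(s))-\nabla F(\gamma(s^-))\|^2\le\frac h{7m}\big(\phi'(t_{l+1})-\phi'(t_l)\big).$$

Each interval contributes at most $h$ labels, and the derivative increments telescope. By (D.2),

$$\sum_s\chi(s)^2\le\frac{h^2}{7m}\phi'(1/2)\le Ch^{-6}Q.\tag{D.4}$$

**The answer.** The stored inner estimates have scaled errors at most $\eta+\rho\Delta$. The segment $[x_o,c]$ has length at most $8m\alpha D$. Lemma 1 gives, for any $w\in\mathcal X$,

$$\frac{\|y^0-y^*(w)\|}\kappa\le\|w-x_s\|+\Delta+\eta+\rho\Delta+64\omega m^2\alpha^2D^2 .$$

The $k$ cycles multiply this bound by $2^{-k}=m^{-3}$. Apply it at $w$ and at $\gamma(s)$.

The error of (2) is at most the sum of four contributions:

- the stored knot error;
- the variation $\chi(s)$;
- the two scaled inner errors;
- the remainder difference $\|R_k(w)-R_k(\gamma(s))\|\le m^{-3}\|w-\gamma(s)\|$.

Using (D.3) and $m^{-3}n\le1/n$, we may therefore take

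$$\epsilon(s)=\chi(s)+C\sqrt Q/n+C\omega\alpha^2D^2/m .$$

This also bounds the error of $\hat y$ in the required form. There are $3m+1$ labels, and $m/n^2=h^{-6}$. Squaring and summing with (D.4) proves the lemma. ∎

*Proof of Proposition 2.* All constants in Lemma 2 and Lemma D.1 are independent of $h_1$. Put

$$\bar W=\mathbb EW+\omega^2D^4T^{-3}+T^2\epsilon_*^2 .$$

This is finite, since a stage has finitely many random outcomes.

Apply Lemma D.1 successively for $j=J,\dots,1$. Let $\mathcal E_j$ be the sum of $\epsilon(s)^2$ over all tables and accepted labels at level $j$, and put $\mathcal E_{J+1}=0$.

For table $i$ of level $j$, take $\rho=2m_{j+1}^{-3}$. If $\mathsf E_{j+1}$ is direct when the table is built, take $\eta_i=\epsilon_*$. Otherwise, take $\eta_i$ to be the maximum of $\epsilon(s)$, over $o\le s\le o+8m$, in the level-$(j+1)$ table then in service. Each label belongs to at most nine such windows, so

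$$\sum_i\eta_i^2\le9\mathcal E_{j+1}+16T\epsilon_*^2 .$$

Lemma 2, with $m=h_j^8$ and $n=h_j^7$, now gives

$$\mathbb E\mathcal E_j\le C2^jh_j^{-2}\bar W+Ch_j^8\big(\mathbb E\mathcal E_{j+1}+\bar W/T\big).$$

We have $h_{j+1}=h_j^{10}$ and $T\ge h_j^{16}$. For sufficiently large $h_1$, downward induction yields

$$\mathbb E\mathcal E_j\le\bar W/h_j.\tag{D.5}$$

Let $\delta_{j,t}$ be the gradient error of $\mathsf E_j(u_t,t+1)$, whether or not that call is made. It is determined before $\iota_t$ is drawn. For $j\le J$, every realization satisfies either $\delta_{j,t}\le\epsilon_*$ or

$$\delta_{j,t}\le\epsilon(t+1)+2m_j^{-3}\|d_t\|,$$

because $u_t-x_{t+1}=d_t$. Distinct steps use distinct labels. By (D.5),

$$\mathbb E\sum_t\delta_{j,t}^2\le C\bar W/h_j\quad(j\le J),\qquad\sum_t\delta_{J+1,t}^2\le16T\epsilon_*^2\le C\bar W/h_J .$$

Write $\mathbb E_t$ for expectation over $\iota_t$. The correction telescopes, so $\mathbb E_t\hat g_t=g^{J+1}$ and $\|\mathbb E_te_t\|\le\epsilon_*$. Also,

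$$\mathbb E_t\|e_t\|^2\le2\delta_{1,t}^2+4\sum_{j=1}^J20^j\big(\delta_{j,t}^2+\delta_{j+1,t}^2\big).$$

Summing over $t$ gives

$$\mathbb E\sum_t\|e_t\|^2\le C\bar W\sum_{j\ge1}\frac{20^j}{h_j}\le\frac{C\bar W}{h_1}.$$

Fix $h_1$ large enough that the last expression is at most $\bar W/9$. ∎

## E Proofs of the main theorems

*Proof of Theorem 1.* **Cost of a stage.** Measure cost in units of $\sqrt\kappa$ oracle calls. Constants may now depend on the absolute constant $h_1$.

A call to $\mathsf E_j$ that uses a table costs $\mathcal O(k_j)=\mathcal O(10^j)$ units and makes no recursive calls. A direct call costs $\mathcal O(\log T)$ units. Since $T<m_{J+1}^2$, this is $\mathcal O(10^J)$.

Level $j$ makes $\mathcal O(h_j^7)$ calls to $\mathsf E_{j+1}$ every $h_j^8$ steps. Before step $2\sqrt T$, there are $\mathcal O(\sqrt T)$ estimator calls in all, so those steps cost $\mathcal O(\sqrt T\log T)$ units. After that step, only $\mathsf E_{J+1}$ is direct. The remaining tables cost

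$$\mathcal O\Big(T\sum_j10^j/h_j\Big)=\mathcal O(T).$$

The cost of forming $\hat g_t$ in those later steps is bounded by a function of $\iota_t$ alone. These bounds are independent, are at most $C\log T$, and have mean $\mathcal O(\sum_j10^j/20^j)=\mathcal O(1)$. By Chernoff's inequality, a stage exceeds $C\sqrt\kappa\,T$ calls with probability at most $CT^{-3}$.

**Progress of a stage.** First ignore abandonment. Take expectations in Proposition 1 and apply Proposition 2. The terms $\mathbb EW/4$ cancel, and the inner products contribute at most $16\beta DT^{-3}$. Convexity and $D\le\beta$ give

$$\mathbb EF(\bar x)-F^*\le\frac{F(x_0)-F^*}{16}+\frac{D^2}{T^2}+\frac{\omega^2D^4+2\beta^2}{T^3}.$$

Abandonment adds at most $C\Omega_FT^{-3}$.

Restore the scale $L$. Since $T$ doubles while the preceding error is divided by sixteen, the expected error after the stage with parameter $T$ is at most

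$$\frac{CLD^2}{T^2}+\frac{C(\Omega_F+L\omega^2D^4+L\beta^2)}{T^3}.$$

The stages up to this one use at most $C\sqrt\kappa\,T$ calls. Run all stages that this worst-case bound allows within the budget. The last has $T\ge N/(C\sqrt\kappa)$, which proves the theorem. If no stage fits, then $N\le C\sqrt\kappa$, and the claim follows from $F(x_0)-F^*\le\Omega_F$. ∎

*Proof of Theorem 2.* For $\mathbf i\in\mathbb Z^3$, put $\Gamma(\mathbf i)=\prod_{l=1}^3(1+|i_l|)^2$. Then $\sum_{\mathbf i}\Gamma(\mathbf i)^{-1}<13$.

Consider all triples with $|i_l|\le\log_2N$ and $i_2\ge i_3$. For each, run the method of Theorem 1 with guesses $(L,L_1,\mu)=(2^{i_1},2^{i_2},2^{i_3})$ and budget $\lfloor N/(26\Gamma(\mathbf i))\rfloor$. These runs use at most $N/2$ calls. Every output belongs to $\mathcal X$, even if its guesses are wrong.

Share the remaining calls equally among the $\mathcal O(\log^3N)$ outputs. At each output $x$, run gradient descent on $g(x;\cdot)$ from $y_0$. Start with step-size one, and halve it whenever the standard sufficient-decrease test fails. Evaluate $f$ at the final inner point, and return the output with the smallest such value.

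The inner step-size stays above $\min\{1,1/(2L_1)\}$, and the number of rejected steps is bounded in terms of $L_1$. Strong convexity gives linear convergence, uniformly over $x\in\mathcal X$. Since $\|\nabla_yf\|\le L_0$, every estimated value of $F$ has error at most

$$K\exp\big(-N/(K\log^3N)\big),$$

where $K$ depends only on the quantities listed in the theorem. Selection increases the best candidate's error by at most twice this amount.

For all sufficiently large $N$, the grid contains a valid triple with $L_1'\in[L_1,2L_1)$, $\mu'\in(\mu/2,\mu]$ and $L\le L'\le64L$. Its weight is at most $C\Gamma$. Theorem 1, applied with budget at least $N/(C\Gamma)$, gives the stated leading term and a remainder of order $N^{-3}$. Enlarging $A$ absorbs the selection error and the finitely many smaller budgets, for which the error is at most $\Omega_F$. ∎
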